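\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem}{Theorem}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\eps}{\epsilon}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\A}{\mathcal A}
\newcommand{\av}[1]{\langle #1\rangle_x}

\title{Sharp Over-fitting Maxima in Gaussian Process Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In high dimension $d$, the learning curve of a mismatched Gaussian process can have one over-fitting maximum at each learning stage $L$. Sollich's formula for this curve has been confirmed rigorously for maxima that are not too sharp. I treat maxima of arbitrary sharpness, for binary inputs and every fixed $L$. The formula is asymptotically exact near a maximum if and only if an explicit width, counted in training examples, diverges. This takes the admissible effective noise variance down to the optimal scale $d^{-2L}$. When the width stays bounded, the generalization error is of order $d^L$ and remains random. Its limit law comes from the smallest singular values of a Gaussian matrix, and has the same form for all stages and covariance functions.
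\end{abstract}

\section{Introduction}

A Gaussian process (GP) `student' whose model differs from that of the `teacher' can get worse as it sees more data. Sollich~\cite{Sol} derived an approximate formula for its learning curve. For inputs in $\{-1,1\}^d$ the formula predicts a sequence of learning stages, at $n\asymp d^L$ examples. Each stage can contain an over-fitting maximum, which is high and narrow when the student's effective noise variance $\tilde\sigma^2$ is small. A replica calculation indicated that the formula is exact for $d\to\infty$ at fixed $n/d^L$ and $\tilde\sigma^2$. Rigorous versions are now available, on the sphere and the hypercube, for the plateaux~\cite{GMMM} and the transitions between them~\cite{poly}. The strongest quantitative result I know is that of Misiakiewicz and Saeed~\cite{MS}, who build on~\cite{CM}. On the sphere at $n\asymp d^L$, their relative error bound is of order $\tilde\sigma^{-12}d^{-1/2}$ up to logarithms, so it needs $\tilde\sigma^2\gg d^{-1/12}$. My aim is to find the exact range of validity of the formula at the maxima, and the behaviour outside that range.

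The setting is as follows. Inputs are uniform on $\{-1,1\}^d$, and $\phi_\rho(x)=\prod_{i\in\rho}x_i$ for $\rho\subseteq\{1,\dots,d\}$. The student has noise variance $\sigma^2\ge0$ and covariance function
\[
C(x,x')=\sum_\rho\Lambda_{|\rho|}\phi_\rho(x)\phi_\rho(x'),\qquad \Lambda_0\ge\Lambda_1\ge\dots\ge\Lambda_d\ge0 .
\]
This covers the radial basis function (RBF) covariance and its scale mixtures, such as the Ornstein--Uhlenbeck covariance. The teacher $\theta_*$ is a centred GP with a covariance $C_*$ of the same kind, with eigenvalues $\Lambda^*_s$ and noise variance $\sigma_*^2$. From independent inputs $x^1,\dots,x^n$ and noisy outputs $\mathbf y$, the student predicts $\hat\theta(x)=\mathbf k(x)\T\mathbf K^{-1}\mathbf y$. Here $\mathbf k(x)_l=C(x^l,x)$ and $\mathbf K_{lm}=C(x^l,x^m)+\sigma^2\delta_{lm}$, and $\sigma^2=0$ is understood as a limit. The generalization error $\eps$ is the average of $[\hat\theta(x)-\theta_*(x)]^2$ over teacher, noise and test input. I do not average over the training inputs, so $\eps$ is a random variable. Sollich's prediction \cite[eqs.~(11), (12)]{Sol} can be rearranged as
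\begin{equation}\label{S}
\eps_{\rm S}=\frac{\sigma_*^2\sum_\rho p_\rho^2+n\sum_\rho\Lambda^*_{|\rho|}(1-p_\rho)^2}{n-\sum_\rho p_\rho^2},\qquad
p_\rho=\frac{\Lambda_{|\rho|}}{\Lambda_{|\rho|}+\kappa},
\end{equation}
where $\kappa$ solves $n=\sigma^2/\kappa+\sum_\rho p_\rho$.

Fix a stage $L\ge1$ with $\Lambda_L>0$, and put
\[
N=\sum_{s\le L}\binom ds,\qquad \nu=\sigma^2+\sum_{s>L}\binom ds\Lambda_s,\qquad \nu_*=\sigma_*^2+\sum_{s>L}\binom ds\Lambda^*_s,
\]
\[
a=n-N,\qquad \lambda=\nu/\Lambda_L,\qquad w=\sqrt{a^2+4\lambda N}.
\]
The effective noise variance of~\cite{Sol} is $\tilde\sigma^2=\lambda/\binom dL$. At $n=N$, the number $w\sim2N\tilde\sigma$ is the width of the maximum. All parameters except $L$ may depend on $d$, and I assume throughout that
\begin{equation}\label{ass}
d\to\infty,\qquad w=o(N),\qquad \nu_*>0,\qquad C_*(x,x)=O(\nu_*).
\end{equation}
The second condition says that $n/N\to1$ and $\tilde\sigma\to0$, at any rates. The last two hold, for example, for a bounded teacher covariance and fixed $\sigma_*^2>0$.

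The theorem at the end of Section~2 shows that $\eps\sim\eps_{\rm S}\sim\nu_*N/w$ whenever $w\to\infty$, however slowly. At $n=N$ this covers all $\tilde\sigma^2\gg d^{-2L}$ in the regime~\eqref{ass}. For bounded $w$, the theorem gives the non-degenerate limit law of $\eps/(\nu_*N)$, so that no deterministic formula can be exact there.

The problem comes down to the smallest singular values of the $n\times N$ design matrix of monomials. For matrices with independent entries, which is essentially the case $L=1$, their law was found by Tao and Vu~\cite{TV}. I borrow their idea of sampling a few rows and projecting them onto the null space of the others. For $L\ge2$ the entries within a row are strongly dependent. Recent local laws for dependent entries~\cite{local} require quadratic forms $\phi\T M\phi$ in a row $\phi$ to fluctuate by no more than about $\|M\|_F$. This fails here: pairing the monomials $x_1\phi_\rho$ and $x_2\phi_\rho$ gives a form whose variance is of order $d^{L-1}\|M\|_F^2$. The new step is Lemma~\ref{flow}, which shows that these large fluctuations die out on the space of polynomials vanishing at the training inputs. As in~\cite{Sol,CM}, the examples are added one at a time.

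\section{Calculating the learning curve at a maximum}

Let $\phi(x)\in\mathbb R^N$ list the monomials of degree at most $L$, so that $\av{\phi\phi\T}=I$. The brackets denote an average over a fresh input $x$. Let $\Phi$ have rows $\phi^l=\phi(x^l)$, $l\le n$, and put $H=\Phi\T\Phi$. The $\min(n,N)$ squared singular values of $\Phi$ are $\xi_1\le\xi_2\le\cdots$. The central quantity is
\[
\V(\lambda)=\tr\psi_\lambda(H)=\sum_i\psi_\lambda(\xi_i),\qquad \psi_\lambda(\xi)=\frac{\xi}{(\xi+\lambda)^2}.
\]
I write $Z$ for an $n\times N$ matrix of independent standard Gaussians, and $\V_Z$ for the corresponding sum.

Some conventions are needed. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $d$. An event holds with overwhelming probability (w.o.p.) if it fails with probability $O(d^{-D})$ for every $D$. Since $N\asymp d^L$, one may intersect $O(N)$ such events when the bounds are uniform. Limits can be checked along subsequences, so I assume that ratios such as $a/w$ converge. I also assume $\sigma^2>0$. This loses nothing: for each $d$ there are finitely many input sets, so $\sigma^2=0$ can be replaced by a sufficiently small positive value. Finally, $\beta=10^{-4}$.

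I use hypercontractivity~\cite{OD}: a real or vector-valued polynomial $f$ of degree at most $m$ on the hypercube satisfies $\|f\|_{L^p}\le(p-1)^{m/2}\|f\|_{L^2}$ for $p\ge2$. Hence $|f|\le d^\eta\|f\|_{L^2}$ w.o.p.\ for fixed $m$ and $\eta>0$. For symmetric $M$ and any vector $z$, it also gives
\begin{equation}\label{hyp}
\|\phi\T M\phi\|_{L^2}\le3^L\|M\|_1,\qquad \av{|\phi\cdot z|}\ge3^{-L}|z| .
\end{equation}

\paragraph{Polynomials that vanish on the data.}
Let $W_k$ be the orthogonal complement of $\phi^1,\dots,\phi^{N-k}$, with orthogonal projection $\Pi_k$. Its dimension is at least $k$. Let $P_<$ project onto the monomials of degree less than $L$, and $P_i$ onto those containing $x_i$. Both have trace $O(N/d)$. Define
\[
\Gamma(x)=\sum_{i=1}^dP_i\phi\,\phi\T P_i,\qquad b_k=\av{\|\Pi_k\Gamma(x)\Pi_k\|^2}^{1/2}.
\]
We have $\phi\T P_iP_j\phi=\tr P_iP_j$, which is $O(N/d^2)$ for $i\ne j$. So for every $x$,
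\begin{equation}\label{Gam}
\tr\Gamma(x)\le LN,\qquad \|\Gamma(x)\|_F\lesssim N/\sqrt d .
\end{equation}

The number $b_k$ controls quadratic forms on $W_k$. Let $\partial_if(x)=\frac12[f(x)-f(x')]$, where $x'$ is $x$ with coordinate $i$ flipped. Then $\partial_i\phi=P_i\phi$ and $\partial_i(\phi\T M\phi)=(P_i\phi)\T M[\phi(x)+\phi(x')]$ for symmetric $M$. Apply the Poincar\'e inequality $\Var_xf\le\sum_i\av{(\partial_if)^2}$ and use the symmetry between $x$ and $x'$. If $M=\Pi_kM\Pi_k$, then Cauchy--Schwarz and~\eqref{hyp} give
\begin{equation}\label{var}
\Var_x(\phi\T M\phi)\le4\av{\phi\T M\Gamma M\phi}\lesssim b_k\|M\|_F^2 .
\end{equation}
To follow $b_k$ as examples are added, define for positive semidefinite $A$
\[
t_k(A)=\tr\Pi_kA,\qquad r_k(A)=\min_{c\in\mathbb R}\|\Pi_k(A-cI)\Pi_k\|_F .
\]
Note that $\|\Pi_kA\Pi_k\|\le t_k(A)/k+r_k(A)$. Put $k_1=\lceil d^{1/4}\rceil$.

\begin{lemma}\label{flow}
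(i) There is an event $\A$ of overwhelming probability on which $\dim W_k=k$ for $k_1\le k\le N$, and such that for these $k$, every deterministic $A\succeq0$ and every fixed integer $p\ge1$,
\begin{align*}
\E[t_k(A)^p;\A]&\le(1+O(d^{-1/11}))\,(k\tr A/N)^p,\\
\E[r_k(A)^{2p};\A]&\lesssim(k\|A\|_F/N)^{2p}.
\end{align*}
(ii) For fixed $\eta>0$, w.o.p.\ $b_k\le d^\eta(1+k/\sqrt d)$ for all $k\ge k_1$.

(iii) For fixed $\eta>0$ and $d^\eta\le k<N$, w.o.p.\ $\dim W_k=k$ and the matrix $\Phi_1$ of the first $N-k$ rows satisfies $\tr(\Phi_1\Phi_1\T)^{-1}\le(1+o(1))N/k$.
\end{lemma}

\begin{proof}
Let $\A_k$ be the event that $\dim W_j=j$ and $b_j\le d^{1/20}(1+j/\sqrt d)$ for all $k\le j\le N$. The event $\A_{N+1}$ is sure. Take $k\ge k_1$, condition on first $N-k$ inputs for which $\A_k$ holds, and let $x$ be the next input.

Write $|\Pi_k\phi|^2=k(1+e)$. By~\eqref{var} with $M=\Pi_k$ we have $\av{e^2}\lesssim b_k/k\le2d^{-1/5}$, so $|e|\le1/2$ w.o.p. The next projection is $\Pi_{k-1}=\Pi_k-vv\T$, where $v=\Pi_k\phi/|\Pi_k\phi|$, or $v=0$ if $\Pi_k\phi=0$. Let $M\succeq0$, let $B$ be symmetric and traceless, and let both be supported on $W_k$. Then
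\begin{equation}\label{step}
\begin{gathered}
\av{v\T Mv}\ge(1-O(d^{-1/10}))\frac{\tr M}k,\qquad
\av{(v\T Mv)^2}\lesssim\frac{(\tr M)^2}{k^2},\\
\av{(v\T Bv)^2}\lesssim d^{-1/5}\frac{\|B\|_F^2}{k}.
\end{gathered}
\end{equation}
The first bound follows from $v\T Mv\ge k^{-1}(1-e)\phi\T M\phi$, Cauchy--Schwarz and~\eqref{hyp}. For the other two, use~\eqref{hyp} and~\eqref{var} respectively where $|e|\le1/2$, and $|v|\le1$ elsewhere.

Now take $M=\Pi_kA\Pi_k$, and let $B$ be its traceless part on $W_k$, so that $\|B\|_F=r_k$. Then
\[
t_{k-1}=t_k-v\T Mv,\qquad r_{k-1}^2\le\|\Pi_{k-1}B\Pi_{k-1}\|_F^2=r_k^2-2v\T B^2v+(v\T Bv)^2 .
\]
Thus $U_k=t_k$ (with $m=1$) and $U_k=r_k^2$ (with $m=2$) both satisfy $U_{k-1}\le U_k(1-X)$ for some $X\in[0,1]$. By~\eqref{step}, $\av X\ge(m-O(d^{-1/10}))/k$ and $\av{X^2}\lesssim k^{-2}$. Since $(1-X)^p\le1-pX+p^2X^2$,
\[
\E[U_{k-1}^p;\A_k]\le\Big(1-\frac{pm-O(d^{-1/10})}k\Big)\E[U_k^p;\A_{k+1}].
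\]
Iterating from $N$, and using $\sum_{j\le N}1/j\lesssim\log d$, gives both moment bounds in~(i) with $\A_{k+1}$ in place of $\A$.

Apply these bounds to $A=\Gamma(x)$ for each $x$. With~\eqref{Gam} and Jensen's inequality,
\begin{equation}\label{bk}
\E[b_k^{2p};\A_{k+1}]\lesssim(1+k/\sqrt d)^{2p}.
\end{equation}
By Markov's inequality with large $p$, the bound on $b_k$ required in $\A_k$ fails on $\A_{k+1}$ with probability $O(d^{-D})$ for every $D$. The same is true of $\dim W_k=k$, because $|e|\le1/2$ w.o.p.\ at the preceding step. A union bound shows that $\A=\A_{k_1}$ holds w.o.p. This proves~(i), and~(ii) follows from~\eqref{bk}.

For~(iii), assume $\eta\le1/4$. Use~(ii) with exponent $\eta/2$, together with $b_k\le b_{k_1}$ for $k<k_1$. This gives $b_k/k\le2d^{-\eta/2}$ for all $k\ge d^\eta$. So whenever $\dim W_k=k$, a fresh row has $|\Pi_k\phi|^2=(1+o(1))k$ w.o.p., and the dimension drops by one again. Finally, the $l$-th diagonal entry of $(\Phi_1\Phi_1\T)^{-1}$ is the inverse squared distance from $\phi^l$ to the span of the other rows. That squared distance has the law of $|\Pi_{k+1}\phi|^2$ for a fresh row.
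\end{proof}

\paragraph{Maxima of large width.}
For $\mu>0$ let
\[
\G=\mu(H+\mu)^{-1},\qquad g=\tr\G,\qquad F=\mu(\Phi\Phi\T+\mu)^{-1},\qquad u=\sqrt{\mu N}.
\]
Let $\G^l$ be $\G$ with row $l$ omitted, and $V_l=(\phi^l)\T\G^l\phi^l$. Interlacing and the Schur complement formula give
\begin{equation}\label{loo}
|\tr\G^l-g|\le1,\qquad F_{ll}=\frac\mu{\mu+V_l},\qquad \tr F=g+a .
\end{equation}

\begin{lemma}\label{ridge}
Let $|a|=O(u)$ and $d^{\beta/2}\le u=o(N)$. Then w.o.p., for a fresh input $x$,
\begin{gather}
g=\tfrac12\big(\sqrt{a^2+4u^2}-a\big)+o(u),\qquad \sum_lF_{ll}^2=O(u^2/N),\label{law}\\
\phi\T\G\phi=g+o(u),\qquad \tr P_<\G\le3ud^{-1/4}.\label{extra}
\end{gather}
For $Z$ in place of $\Phi$, \eqref{law} holds with $o_P$ and $O_P$ whenever $|a|=O(u)$ and $1\ll u\ll N$.
\end{lemma}

\begin{proof}
Take $k=\min(N,\lceil d^{1/4}u\rceil)$, so that $N-k\le n-1$. Dropping all but the first $N-k$ rows increases $\G$. Hence $\G\preceq\Pi_k+R$, where $R\succeq0$ is supported on $W_k^\perp$. If $k=N$ then $R=0$. Otherwise Lemma~\ref{flow}(iii) gives, w.o.p.,
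\[
\tr R\le\mu\tr(\Phi_1\Phi_1\T)^{-1}\le2ud^{-1/4}.
\]
By Lemma~\ref{flow}(i), $\tr P_<\Pi_k\le kd^{-3/4}$ w.o.p. Together these prove the second bound in~\eqref{extra}.

Next, $\G-\Pi_k\G\Pi_k=(I-\Pi_k)\G+\Pi_k\G(I-\Pi_k)$, and $\tr(I-\Pi_k)\G\le\tr R$. By Cauchy--Schwarz this difference has trace norm at most $2\sqrt{g\tr R}$. Also $\|\G\|_F^2\le g$. From \eqref{hyp}, \eqref{var} and Lemma~\ref{flow}(ii) with $\eta=\beta/8$, we get w.o.p.
\[
\Var_x(\phi\T\G\phi)\lesssim g\,(b_k+\tr R)\lesssim d^{-\beta/4}gu .
\]
Hypercontractivity then gives $\phi\T\G\phi=g+o(g+u)$ w.o.p. The argument applies equally with $n-1$ rows, so $V_l=g+o(g+u)$ for all $l$.

Insert this into $g+a=\sum_l\mu/(\mu+V_l)$, noting that $\mu=o(u)$ and $n\mu\sim u^2$. If $g\le\delta u$, the right side is at least $u/(3\delta)$. That is impossible for a small enough constant $\delta$. So $V_l\sim g\gtrsim u$ and $g(g+a)\sim u^2$, which gives the remaining claims.

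For $Z$, the variable $V_1$ has mean $\tr\G^1$ and variance at most $2\tr\G^1$, given the other rows. By rotation invariance, $nF_{11}$ has mean $\tr F$ and variance at most $2\tr F$, given the singular values. The identity $nF_{11}(\mu+V_1)=n\mu$ therefore yields $g(g+a)=u^2+o_P((g+u)^2)$. This proves the first part of~\eqref{law}. The second follows from the conditional moments of $F_{11}$.
\end{proof}

\begin{lemma}\label{wide}
If $w\ge d^\beta$, then $\V(\lambda)=(1+o_P(1))N/w$. The same holds for $\V_Z$ whenever $w\to\infty$.
\end{lemma}

\begin{proof}
Let $\alpha=\lim a/w$ and $t_0=\lim\lambda N/w^2$, so that $\alpha^2+4t_0=1$. As a function of $\mu$, $g$ is concave with derivative $\V(\mu)$. By Lemma~\ref{ridge}, $g(tw^2/N)/w$ tends to $\frac12(\sqrt{\alpha^2+4t}-\alpha)$ in probability for each $t>0$. By concavity the derivatives converge too, locally uniformly in $t>0$:
\[
(w/N)\,\V(tw^2/N)\to(\alpha^2+4t)^{-1/2}.
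\]
This settles the case $t_0>0$.

If $t_0=0$, then $w\sim|a|$. Since $\V$ is decreasing, $\V(\lambda)\ge(1-o_P(1))N/|a|$. It remains to prove the matching upper bound. For $Z$ it follows from this lower bound and the inverse Wishart mean~\cite{Mui},
\begin{equation}\label{wish}
\E\sum_i\xi_i^{-1}=\frac{\min(n,N)}{|a|-1}\qquad(|a|\ge2).
\end{equation}
For $\Phi$ and $a<0$, it is Lemma~\ref{flow}(iii) with $k=|a|$.

Suppose then that $a>0$. For a fresh input let $Q(\mu)=\phi\T(H+\mu)^{-1}\phi$, and put $Y=(N/a)/(1+Q(\lambda))$. Apply~\eqref{loo} to $n+1$ rows and use exchangeability, as in~\cite{Mou}. This gives
\[
\E\frac1{1+Q(\lambda)}\ge\frac{a+1}{n+1},\qquad\text{so}\qquad \E Y\ge1-o(1).
\]
Fix a small $\delta>0$ and let $\mu=\delta a^2/N$, which eventually exceeds $\lambda$. By Lemma~\ref{ridge}, w.o.p.\ both $Q(\mu)$ and $\tr(H+\mu)^{-1}$ lie in $(N/a)[1-\delta-o(1),\,1+o(1)]$. Since $Q(\lambda)\ge Q(\mu)$, we have $Y\le1+2\delta$ w.o.p., while $Y\le N$ always. As $\delta$ is arbitrary, $Y\to1$ in $L^1$.

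So the matrix $\Delta=(H+\lambda)^{-1}-(H+\mu)^{-1}\succeq0$ satisfies $\phi\T\Delta\phi\le2\delta N/a$ with probability tending to one. By~\eqref{hyp} and the Paley--Zygmund inequality, $\phi\T\Delta\phi\ge\frac12\tr\Delta$ has conditional probability bounded below by a constant. Hence $\tr\Delta\le4\delta N/a$ with probability tending to one, and
\[
\V(\lambda)\le\tr(H+\lambda)^{-1}\le(1+4\delta+o_P(1))N/a .\qedhere
\]
\end{proof}

\paragraph{Maxima of small width.}
Here I compare $\Phi$ with $Z$, using two known facts about Gaussian matrices.

First, for a square standard Gaussian matrix of size $p\to\infty$, Edelman~\cite{Ede} showed that
\begin{equation}\label{edel}
\mathbb P(p\,\xi_1\le z)\to1-e^{-z/2-\sqrt z}.
\end{equation}
Adding rows can only increase $\xi_1$. So $1/\xi_1=O_P(p)$ for any standard Gaussian matrix with shorter side $p$.

Second, for fixed $a$ the numbers $N\xi_1,N\xi_2,\dots$ of $Z$ converge, in the sense of finite-dimensional distributions, to a random sequence $0<\zeta_1<\zeta_2<\cdots$. This is the hard-edge process of the real Wishart ensemble, and its law depends only on $|a|$~\cite{RR}.

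\begin{lemma}\label{gauss}
If $a$ is fixed and $\lambda N\to\tau\in[0,\infty)$, then $\V_Z(\lambda)/N$ converges in law to $\sum_i\psi_\tau(\zeta_i)$. This sum is finite, positive and not almost surely constant.
\end{lemma}

\begin{proof}
Transpose $Z$ if necessary so that it is tall, and add $j\ge2$ Gaussian rows. Interlacing and~\eqref{wish} give $\E\sum_{i>j}(N\xi_i)^{-1}\le1/(j-1)$. This uniform tail bound proves convergence and finiteness.

The ordered $\xi_i$ have density proportional to $\prod_i\xi_i^{(|a|-1)/2}e^{-\xi_i/2}\prod_{i<j}(\xi_j-\xi_i)$~\cite{Mui}.So for $0<c<1$, the law of $(c\xi_1,\xi_2,\dots)$ is at most $c^{-(|a|+1)/2}$ times the law of $(\xi_1,\xi_2,\dots)$. If $\V_Z/N$ converged to a constant, it would therefore converge to the same constant with $\xi_1$ replaced by $\xi_1/2$ or $\xi_1/4$. This would force $\psi_\tau(\zeta_1)=\psi_\tau(\zeta_1/2)=\psi_\tau(\zeta_1/4)$. But $\psi_\tau$ takes no value more than twice.
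\end{proof}

The next lemma says that the last few polynomials vanishing on the data are jointly almost Gaussian. Its proof feeds Lemma~\ref{flow} into Stein's method of exchangeable pairs (see~\cite{ChM}).

\begin{lemma}\label{clt}
Let $k=\lceil d^{10\beta}\rceil$, and let the columns of $O$ be an orthonormal basis of $W_k$. With probability tending to one, the law of $Y=O\T\phi(x)$, given the first $N-k$ inputs, is within Wasserstein-1 distance $\lesssim kd^{-1/75}$ of the standard Gaussian on $\mathbb R^k$.
\end{lemma}

\begin{proof}
The matrix $D=\sum_iP_i=\av\Gamma$ is diagonal and records the degrees of the monomials. Let $t=t_{k_1}(\Gamma(x))/k_1$. Averaging over both the training inputs and $x$, Lemma~\ref{flow}(i) gives
\[
\E[t^2;\A]\le L^2+O(d^{-1/11}),\qquad
\E[t;\A]\ge L\,\E[1-t_{k_1}(P_<)/k_1;\A]\ge L-O(1/d).
\]
Hence $\E[|t-L|;\A]\lesssim d^{-1/22}$. Also $\E[r_{k_1}(\Gamma);\A]\lesssim d^{-1/4}$. Since $W_k\subseteq W_{k_1}$, on $\A$ we have $\|O\T\Gamma O-LI\|\le|t-L|+r_{k_1}(\Gamma)$. Apply Lemma~\ref{flow}(i) at $k_1$ to $P_<$ and the $P_i$ as well. With probability tending to one, $\dim W_k=k$ and
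\begin{equation}\label{stein}
\av{\|O\T\Gamma O-LI\|}\le d^{-1/25},\qquad \tr\Pi_kP_<\le d^{-1/2},\qquad \max_i\tr\Pi_kP_i\le d^{-1/2}.
\end{equation}

Put $Y_i=\partial_iY=O\T P_i\phi$, so that flipping $x_i$ changes $Y$ to $Y-2Y_i$. Let $f$ have its first three derivatives bounded by $c_f$ in operator norm. Since $\partial_i$ is an orthogonal projection in $L^2$, a Taylor expansion gives
\begin{align*}
\av{O\T D\phi\cdot\nabla f(Y)}&=\sum_i\av{Y_i\cdot\partial_i[\nabla f(Y)]}\\
&=\av{\tr[\nabla^2f(Y)\,O\T\Gamma O]}+\mathrm{err},\qquad |\mathrm{err}|\le c_f\sum_i\av{|Y_i|^3}.
\end{align*}
By hypercontractivity, \eqref{stein} and $\sum_i\tr\Pi_kP_i\le Lk$,
\[
\sum_i\av{|Y_i|^3}\lesssim\sum_i(\tr\Pi_kP_i)^{3/2}\lesssim kd^{-1/4}.
\]
Moreover $\av{|O\T D\phi-LY|^2}\le L^2\tr\Pi_kP_<$. Therefore
\begin{equation}\label{gen}
|\av{\Delta f(Y)-Y\cdot\nabla f(Y)}|\lesssim c_f\,kd^{-1/25}.
\end{equation}

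Given a 1-Lipschitz test function, convolve it with a Gaussian of standard deviation $s<1$ to obtain $\varphi$. This changes it by at most $s\sqrt k$, and the first three derivatives of $\varphi$ are $\lesssim s^{-2}$. Let $\bar\varphi$ be the standard Gaussian mean of $\varphi$, and $S_t$ the Ornstein--Uhlenbeck semigroup. Then $f=-\int_0^\infty(S_t\varphi-\bar\varphi)\,dt$ solves $\Delta f-y\cdot\nabla f=\varphi-\bar\varphi$ and has $c_f\lesssim s^{-2}$. By~\eqref{gen}, the Wasserstein distance is $\lesssim s\sqrt k+s^{-2}kd^{-1/25}$. Take $s=d^{-1/75}$.
\end{proof}

\begin{lemma}\label{couple}
Let $w\le d^\beta$ and $\mu=d^{4\beta}/N$. One can couple $\Phi$ and $Z$ so that $\xi_i(\Phi)=(1+o_P(1))\xi_i(Z)$, uniformly over those $i$ for which either number is at most $\mu$. Under this coupling, $\V(\lambda)=(1+o_P(1))\V_Z(\lambda)$.
\end{lemma}

\begin{proof}
Take $k$ and $O$ from Lemma~\ref{clt}, and note that $u=d^{2\beta}$. Let $S$ be the set of the last $m=k+a$ row indices, with coordinate projection $P_S$. Let $B=\Phi_SO$, with squared singular values $\xi'_1\le\xi'_2\le\cdots$. Define
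\[
\delta=\big\|F^{1/2}\big(\tfrac nmP_S-I\big)F^{1/2}\big\|_F .
\]
By exchangeability, the law of $\delta$ is unchanged if $S$ is a uniformly random $m$-subset independent of $\Phi$. The variance formula for sampling without replacement then gives $\E[\delta^2\mid\Phi]\le\frac nm\sum_lF_{ll}^2$. By Lemma~\ref{ridge}, $\delta=O_P(u/\sqrt k)=o_P(1)$.

For $\mu'>0$ put $M=(\Phi\Phi\T+\mu')^{-1}$. This commutes with $F$, and $MF^{-1}\preceq M+\mu^{-1}$. Conjugating by $(MF^{-1})^{1/2}$ gives
\[
(1-\delta)(M+\mu^{-1})\preceq\tfrac nmM^{1/2}P_SM^{1/2}+\mu^{-1}\preceq(1+\delta)(M+\mu^{-1}).
\]
The nonzero eigenvalues of $M^{1/2}P_SM^{1/2}$ are those of the block $M_{SS}$. By the Schur complement formula,
\[
(M_{SS})^{-1}=\mu'+\Phi_S\,\mu'(\Phi_1\T\Phi_1+\mu')^{-1}\Phi_S\T\to BB\T\qquad(\mu'\to0).
\]
The matrices $\Phi\Phi\T$ and $BB\T$ each have $\max(a,0)$ zero eigenvalues in addition to the $\xi_i$ and $\xi'_i$. Comparing ordered eigenvalues and letting $\mu'\to0$, we get for $\delta<1$
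\begin{equation}\label{samp}
(1-\delta)\Big(\frac1{\xi_i}+\frac1\mu\Big)\le\frac n{m\xi_i'}+\frac1\mu\le(1+\delta)\Big(\frac1{\xi_i}+\frac1\mu\Big).
\end{equation}
Here $1/0=\infty$, and $\xi_i'=\infty$ for $i>\min(m,k)$.

The same argument applies to $Z$, whose reduced matrix $B_Z$ is exactly an $m\times k$ standard Gaussian matrix. The rows of $B$ are conditionally independent copies of $Y$. By Lemma~\ref{clt}, we can couple them to the rows of $B_Z$ so that
\[
\|B-B_Z\|=O_P(k^2d^{-1/75})=o_P(k^{-1/2}).
\]
Then draw $Z$ from its conditional law given $B_Z$. By the remark after~\eqref{edel}, all singular values of $B$ and $B_Z$ agree up to a uniform factor $1+o_P(1)$. With~\eqref{samp} for both matrices, this proves the first claim.

Multiplying $\xi$ by $1+o(1)$ multiplies $\psi_\lambda(\xi)$ by $1+o(1)$, uniformly in $\xi$ and $\lambda$. The indices not covered by the first claim contribute to either sum at most $\sum_i2/(\xi_i+\mu)\le2g/\mu=O_P(N/u)$. This is negligible, because $1+w=o(u)$ and $N/\V_Z(\lambda)=O_P(1+w)$ by Lemmas~\ref{wide} and~\ref{gauss}.
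\end{proof}

\paragraph{Return to the Gaussian process.}
It remains to connect $\V$ with the generalization error. That the high-degree eigenfunctions act as noise is familiar from~\cite{Sol,GMMM}. At a sharp maximum this has to be shown with a small \emph{relative} error, and the unequal low-degree eigenvalues also need care.

\begin{lemma}\label{reduce}
Under~\eqref{ass}, $\eps=(1+o_P(1))\,\nu_*\V(\lambda)$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{wide}, \ref{gauss} and~\ref{couple}, $N/\V(\lambda)=O_P(1+w)$. In particular $\V(\lambda)\to\infty$ in probability.

\emph{High degrees.} Let $Q_s$ be the $n\times n$ Gram matrix of the degree-$s$ monomials, divided by $\binom ds$. I use \cite[Theorem~5.62]{Ver}. It states that for independent isotropic vectors $A_1,\dots,A_n\in\mathbb R^p$ with $|A_l|^2=p\ge n$, the matrix $Q=(A_l\cdot A_m/p)$ obeys
\[
\E\|Q-I\|\lesssim\sqrt{\frac{\bar m\log n}p},\qquad \bar m=\frac1p\,\E\max_l\sum_{m\ne l}(A_l\cdot A_m)^2 .
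\]
There are three ranges of $s$.
\begin{itemize}
\item For $L<s\le2L$, hypercontractivity gives $\bar m\lesssim nd^{1/4}$, so $\E\|Q_s-I\|\to0$.
\item For $2L<s<d-2L$, we have $\E\|Q_s-I\|_F\le n\binom ds^{-1/2}\lesssim d^{-1/2}$.
\item For $s\ge d-2L$, use $\|Q_s-I\|\le n$. Here $\binom ds\Lambda_s\le d^{2L}\nu/\binom d{\lfloor d/2\rfloor}$, because the eigenvalues decrease.
\end{itemize}
Let $\Lambda$ be the diagonal matrix of student eigenvalues of degree at most $L$. Summing over $s>L$ gives
\[
\mathbf K=\Phi\Lambda\Phi\T+\nu(I+E),\qquad \|E\|=o_P(1).
\]
In the same way, the output noise and the teacher's components of degree above $L$ together have covariance $\nu_*(I+E_*)$ on the training set, with $\|E_*\|=o_P(1)$.

\emph{A uniform bound.} Put $J=\Lambda_L\Lambda^{-1}$, so that $0\preceq I-J\preceq P_<$. I claim that
\begin{equation}\label{cone}
\lambda\|(H+\lambda J)^{-1}\|=O_P(1).
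\end{equation}
The argument is a version of the small-ball method~\cite{KM}. Consider unit vectors $z$ with $|(I-P_<)z|\le\delta$. Symmetrization and contraction give
\[
\E\sup_z\Big|\frac1n\sum_l|\phi^l\cdot z|-\av{|\phi\cdot z|}\Big|\le4\,\frac{\sqrt{\tr P_<}+\delta\sqrt N}{\sqrt n}=4\delta+o(1).
\]
By~\eqref{hyp} and Cauchy--Schwarz, with probability $1-O(\delta)-o(1)$ all these vectors satisfy $z\T Hz\ge9^{-L}n/4\ge\lambda$. All other unit vectors satisfy $z\T Jz\ge\delta^2$. On this event $H+\lambda J\succeq\delta^2\lambda I$, which proves~\eqref{cone}.

\emph{Decomposing the error.} The coefficients of $\hat\theta$ of degree at most $L$ are $T\mathbf y$, where $T=\Lambda\Phi\T\mathbf K^{-1}$. Put $\mathbf K_0=\Phi\Lambda\Phi\T+\nu I$ and $T_J=\Lambda\Phi\T\mathbf K_0^{-1}=(H+\lambda J)^{-1}\Phi\T$. Then
\[
T=T_J(I+\nu E\mathbf K_0^{-1})^{-1},\qquad I-T\Phi=\lambda\big[\Phi\T(I+E)^{-1}\Phi+\lambda J\big]^{-1}J .
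\]
The first identity gives $\|T\|_F=(1+o_P(1))\|T_J\|_F$. The second, with~\eqref{cone}, gives $\|I-T\Phi\|=O_P(1)$.

The part of $\hat\theta$ of degree above $L$ has squared norm at most $\Lambda_{L+1}\mathbf y\T\mathbf K^{-1}\mathbf y$. When $\|E\|\le1/2$, this is at most $2|\mathbf y|^2/\binom d{L+1}$, whose average over teacher and noise is $O(\nu_*/d)$. The corresponding part of $\theta_*$ has mean square at most $\nu_*$. The low-degree part of $\theta_*$ is independent of its high-degree part and of the noise, and has mean square $O(\nu_*)$. Altogether,
\[
\eps=\nu_*\big[(1+o_P(1))\|T_J\|_F^2+O_P(1)\big].
\]

\emph{Low degrees.} The matrix $T_I=(H+\lambda)^{-1}\Phi\T$ has $\|T_I\|_F^2=\V(\lambda)$, and
\[
T_J-T_I=\lambda(H+\lambda J)^{-1}(I-J)T_I .
\]
By~\eqref{cone}, it is enough to show that $\|P_<T_I\|_F^2=\tr P_<\psi_\lambda(H)$ is $o_P(N/(1+w))$.

If $w\ge d^\beta$, fix $\delta>0$ and take $\mu=\lambda+\delta w^2/N$. We have $\psi_\mu\le\psi_\lambda$ and $\psi_\mu(H)\preceq\G/\mu$. By~\eqref{extra}, and Lemma~\ref{wide} applied to both $\lambda$ and $\mu$,
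\[
\tr P_<\psi_\lambda(H)\le\frac{\tr P_<\G}\mu+\V(\lambda)-\V(\mu)\le(2\delta+o_P(1))\frac Nw .
\]
Since $\delta$ is arbitrary, this suffices.

If $w\le d^\beta$, take $\mu=d^{4\beta}/N$. Then $\psi_\lambda(H)\preceq(1+\mu/\xi_1)\G/\mu$, and $1/\xi_1=O_P(N)$ by Lemma~\ref{couple}. So~\eqref{extra} gives $\tr P_<\psi_\lambda(H)=O_P(Nd^{2\beta-1/4})$, which again suffices.
\end{proof}

Putting the pieces together gives the final result.

\begin{theorem}
Fix $L\ge1$ and assume~\eqref{ass}, with any $\sigma^2\ge0$. Then $\eps_{\rm S}=(1+o(1))\nu_*N/w$, both sides being infinite if $w=0$. The true error behaves as follows.

(a) If $w\to\infty$, then
\[
\eps=(1+o_P(1))\,\frac{\nu_*N}{\sqrt{(n-N)^2+4\lambda N}} .
\]

(b) If $n-N$ is fixed and $\lambda N\to\tau\in[0,\infty)$, then
\[
\frac{\eps}{\nu_*N}\ \longrightarrow\ \sum_{i\ge1}\frac{\zeta_i}{(\zeta_i+\tau)^2}\qquad\text{in law},
\]
where $(\zeta_i)$ is the real hard-edge process with parameter $|n-N|$. The limit is finite, positive and not constant.

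Consequently $\eps/\eps_{\rm S}\to1$ in probability if and only if $w\to\infty$. If $w\not\to\infty$, no deterministic sequence approximates $\eps$ within a factor $1+o_P(1)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{reduce}, we may replace $\eps$ by $\nu_*\V(\lambda)$. For $w\ge d^\beta$, part~(a) is Lemma~\ref{wide}. For $w\le d^\beta$, Lemma~\ref{couple} replaces $\V$ by $\V_Z$. Then Lemma~\ref{wide} gives~(a) and Lemma~\ref{gauss} gives~(b). If $w\not\to\infty$, part~(b) applies along a subsequence.

It remains to evaluate~\eqref{S}. Write $p_s$ for the value of $p_\rho$ at $|\rho|=s$, and put
\[
A=\sum_{|\rho|\le L}(1-p_\rho),\qquad B=\frac{\sigma^2}\kappa+\sum_{|\rho|>L}p_\rho .
\]
The equation for $\kappa$ says that $B-A=a$. Since $\binom d{L+1}p_{L+1}\le B\le n$, we have $p_{L+1}=O(1/d)$, and so $B\sim\nu/\kappa$. Since the eigenvalues decrease, $A\sim N(1-p_L)=Np_L\kappa/\Lambda_L$. Thus $AB\sim p_L\lambda N=o(N^2)$. Together with $a=o(N)$, this forces $A,B=o(N)$, and hence $p_L\to1$. It follows that $\sum p_\rho^2\sim N$ and
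\[
n-\sum_\rho p_\rho^2=B+\sum_{|\rho|\le L}p_\rho(1-p_\rho)-\sum_{|\rho|>L}p_\rho^2\sim A+B=\sqrt{a^2+4AB}\sim w .
\]
The numerator of~\eqref{S} is $(1+o(1))\nu_*N$, because $C_*(x,x)=O(\nu_*)$.
\end{proof}

\section{Examples}

In both examples I take a teacher with bounded $C_*(x,x)$ and fixed $\sigma_*^2>0$. The conditions on the teacher in~\eqref{ass} then hold at every stage.

First consider a noise-free RBF student, $C(x,x')=\exp[-|x-x'|^2/(2\ell^2)]$, with a long lengthscale $\ell\gg\sqrt d$. Its eigenvalues are proportional to $(\tanh\ell^{-2})^s$, so $\tilde\sigma^2\sim d/[(L+1)\ell^2]$. At $n=N$ the theorem gives
\[
\eps=(1+o_P(1))\,\frac{\nu_*\ell}2\sqrt{\frac{L+1}d}\qquad\text{for}\quad d^{1/2}\ll\ell\ll d^{L+1/2}.
\]
Formula~\eqref{S} predicts that this linear growth in $\ell$ continues indefinitely. In fact it stops at $\ell\asymp d^{L+1/2}$, and from there on the error is random and of order $d^L$.

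A single learning curve can therefore contain both kinds of maxima. For $\ell=d^\gamma$ with $\gamma>1/2$, the stages $L\le\gamma-1/2$ have maxima whose heights fluctuate from one training set to another. All later fixed stages have deterministic heights of order $d^{\gamma-1/2}$. The result also locates the maxima at $n=\sum_{s\le L}\binom ds$, and not at $n=\binom dL$. The two positions cannot be told apart at fixed $\tilde\sigma$, but are many widths apart when $L\ge2$ and $\tilde\sigma\ll1/d$.

As a second example, take a polynomial student, with $\Lambda_s=0$ for $s>L$ and $\sigma^2=0$. Then $w=|n-N|$, so
\[
\eps=(1+o_P(1))\frac{\nu_*N}{|n-N|}\qquad\text{whenever}\quad 1\ll|n-N|\ll N .
\]
At $n=N$, Lemma~\ref{couple} and~\eqref{edel} give a statement of independent interest. For the square matrix of all monomials of degree at most $L$, evaluated at $N$ random vertices of the hypercube,
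\[
\mathbb P\big(N\,s_{\min}(\Phi)^2\le z\big)\to1-e^{-z/2-\sqrt z}.
\]
This extends the least singular value law of~\cite{TV} to polynomial designs of every fixed degree. In particular the matrix is invertible with probability tending to one; compare~\cite{BV}, where $(1-o(1))N$ rows are shown to be independent. The limit $\sum_i1/\zeta_i$ of $\eps/(\nu_*N)$ has infinite mean in this case, which is one reason to describe the maxima in law.

To sum up, Sollich's formula describes each over-fitting maximum down to a window of boundedly many training examples. Inside that window it fails, and is replaced by a universal random law. The results concern fixed $L$, uniform binary inputs, and convergence in probability or in law. I have not proved convergence of the mean over training inputs. That question, and the behaviour of stages $L$ that grow with $d$, are left for future work.

\end{document}
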